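# Exact mixing conditions for pointwise convergence of multivariate kernel density estimators using random bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a process must be strongly mixing for a kernel density estimator on $\mathbb{R}^d$ to converge when its bandwidth vector is an arbitrary random point of a box of logarithmic width $L_n$. For bounded densities, almost sure convergence at almost every point holds if $\sum_k\alpha(k)(L_{k+1}^d-L_k^d)<\infty$. Convergence in probability, averaged over the point, holds if $L_k^{d-1}\alpha(k)\to0$. Neither condition can be weakened. For a box of bounded width, no mixing rate and no condition on the density are needed, in any dimension.

**keywords.** multivariate kernel density estimator, random bandwidth, strong mixing, almost everywhere convergence.

## 1 Introduction

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^d$ whose marginal law $\mu$ has density $f$. For a kernel $K$ and $h=(h_1,\dots,h_d)$, the kernel density estimator (KDE) is

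$$\hat f_{n,h}(x)=\frac1n\sum_{t=1}^nK_h(x-X_t),\qquad K_h(z)=\frac1{\prod_j h_j}K\Big(\frac{z_1}{h_1},\dots,\frac{z_d}{h_d}\Big).\tag{1.1}$$

In practice $h$ is a random vector $\hat h$, found by optimizing a criterion over a box. Often the only thing known about $\hat h$ is that it lies in the box.

For independent data, Einmahl and Mason (2005) proved consistency uniformly over very wide ranges of bandwidths. For strongly mixing data and nonrandom bandwidths, almost sure convergence of kernel estimators is known when the mixing coefficients $\alpha(k)$ decay at a suitable rate. See Irle (1997), Hansen (2008) and, for regression, Walk (2010). Zhao and Lin (2013) allow logarithmic rates, but under the stronger $\rho$-mixing condition. Ergodicity alone is not sufficient (Györfi and Lugosi (1992)).

Dutta and Saha (2017), extending Dutta and Goswami (2013), combined strong mixing with random bandwidth vectors. They let $\hat h$ be any random point of

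$$\prod_{j=1}^d\Big[a_j(\log n/n)^{1/(d+4)+\delta},\ b_j(\log n/n)^{1/(d+4)-\delta}\Big],\tag{1.2}$$

with $\delta=0$ in their Theorems 4 and 5 and $\delta>0$ in their Remark 2. In both cases they assume geometric mixing, and they obtain convergence for $d\le3$ and small $\delta$.

This suggests a question which, to our knowledge, has not been asked. *Does a wider box require faster mixing, and if so, exactly how much faster?* We answer it for convergence at almost every point. For $\delta=0$, every strongly mixing process gives almost sure convergence. For small $\delta>0$, the exact condition is

$$\sum_k\frac{(\log k)^{d-1}}{k}\,\alpha(k)<\infty .$$

Both statements are cases of one criterion, which covers the intermediate widths as well. We also find the exact condition for convergence in probability, and it is different.

### 1.1 Notation and Assumptions

We write $|z|=\max_j|z_j|$, $\|f\|$ for the sup-norm and vol for Lebesgue measure. Throughout, $S\subset\mathbb R^d$ is an arbitrary Borel set of finite volume. Let $\mathcal F_s^t=\sigma(X_s,\dots,X_t)$ and

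$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

The process is strongly mixing if $\alpha(k)\to0$. The box with centre $r_n$ and logarithmic width $L_n$ is

$$I_n=[2^{-L_n}r_n,\ 2^{L_n}r_n]^d.\tag{1.3}$$

Put

$$\Delta_n(x)=\sup_{h\in I_n}|\hat f_{n,h}(x)-f(x)|,\qquad \Delta_n^0(x)=\sup_{h\in I_n}|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|.$$

Thus $\Delta_n(x)$ is the error at $x$ of the worst random bandwidth $\hat h\in I_n$, which may depend on $x$.

**Assumption 1:** $K$ is a continuous density, and $K(z)\le C(1+|z|)^{-d-\eta}$ for some $C,\eta>0$.

**Assumption 2:** $0<r_n\to0$. For some $\theta\in(0,1)$ and all large $n$, $r_n$ is nonincreasing and $n^\theta r_n^d$ is nondecreasing.

**Assumption 3:** $1\le L_1\le L_2\le\cdots$ and $L_{n^2}=O(L_n)$. Further, $2^{L_n}r_n\to0$, and $n(2^{-L_n}r_n)^d$ eventually exceeds some positive power of $n$.

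Nothing is assumed about joint densities, moments or smoothness of $f$.

## 2 Main results

### 2.1 Boxes of growing width

**Theorem 1.** *Let $\{X_t\}$ be strongly mixing with bounded density $f$, and let Assumptions 1–3 hold. If*

$$\sum_{k\ge1}\alpha(k)\,(L_{k+1}^d-L_k^d)<\infty,\tag{2.1}$$

*then for almost every $x$, $\Delta_n(x)\to0$ almost surely. Moreover, there is $c>0$ such that for every $\epsilon>0$, with $k=\lceil m^c\rceil$,*

$$\int_SP\Big(\sup_{n\ge m}\Delta_n^0(x)>\epsilon\Big)dx=O\Big(k^{-1/2}+L_k^d\alpha(k)+\sum_{l\ge k}\alpha(l)(L_{l+1}^d-L_l^d)\Big).\tag{2.2}$$

**Theorem 2.** *Let $\{X_t\}$ be strongly mixing with bounded density $f$, and let Assumptions 1–3 hold. There is $c>0$ such that for every $\epsilon>0$,*

$$\int_{\mathbb R^d}P(\Delta_n^0(x)>\epsilon)\,dx=O\Big(L_n^{d-1}\big\{\alpha(\lceil n^c\rceil)+n^{-c}\big\}\Big).\tag{2.3}$$

*In particular, $\int_SP(\Delta_n(x)>\epsilon)\,dx\to0$ if*

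$$L_k^{d-1}\alpha(k)\to0.\tag{2.4}$$

The next theorem shows that (2.1) and (2.4) are exact. It applies to every kernel, box and density, however smooth the density is.

**Theorem 3.** *Let Assumptions 1–3 hold, let $f$ be any density, and let $1\ge a(k)\downarrow0$.*

*(i) Suppose that $\sum_ka(k)(L_{k+1}^d-L_k^d)=\infty$. Then there are a stationary process with marginal density $f$ and $\alpha\le a$, and a sequence $h_n\in I_n$ not depending on $x$, such that for $\mu$-almost every $x$*

$$\limsup_n\hat f_{n,h_n}(x)=\infty\quad\text{almost surely.}$$

*(ii) Suppose that $\limsup_kL_k^{d-1}a(k)>0$. Then there are a stationary process with marginal density $f$ and $\alpha\le a$, and integers $n_r\to\infty$, such that for $\mu$-almost every $x$ and every $T>0$*

$$\liminf_rP(\Delta_{n_r}(x)>T)>0.$$

For $\delta>0$ and large $n$, the box (1.2) lies between two boxes (1.3) with $r_n=(\log n/n)^{1/(d+4)}$ and $L_n=\max(1,\delta'\log_2n)$, where $\delta'$ is slightly smaller or larger than $\delta$. Hence we get the following.

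**Corollary 1.** *Let $K$ satisfy Assumption 1, and define $\Delta_n$ using the box (1.2) with $0<\delta<\min(1,4/d)/(d+4)$. Given $1\ge a(k)\downarrow0$, consider all stationary processes with a bounded density and $\alpha\le a$.*

*(i) All of them satisfy $\Delta_n(x)\to0$ almost surely for almost every $x$ if and only if $\sum_ka(k)(\log k)^{d-1}/k<\infty$.*

*(ii) All of them satisfy $\int_SP(\Delta_n(x)>\epsilon)dx\to0$ for all $S$ and $\epsilon>0$ if and only if $a(k)(\log k)^{d-1}\to0$.*

**Remark 1.** (i) The exponents $d$ and $d-1$ have a simple explanation. A run of $k$ equal observations does most harm when $n\prod_jh_j$ is of order $k$. For one sample size, about $L_k^{d-1}$ essentially different vectors in the box have this volume. Such vectors remain available while the sample size doubles about $L_k$ times.

(ii) In the proof of Theorem 2, the factor $L_n^{d-1}$ counts the possible ratios $h_1:\dots:h_d$. It disappears if $h$ is nonrandom or if $\hat h_1=\dots=\hat h_d$. For convergence in probability, a mixing rate is therefore the price of choosing these ratios from the data.

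### 2.2 Boxes of bounded width

When $L_n$ is bounded, (2.1) always holds. In this case the bound on $f$ can also be removed.

**Theorem 4.** *Let $\{X_t\}$ be any strongly mixing process with a marginal density $f$, and let Assumptions 1 and 2 hold. Let $\hat h=\hat h_n$ be random vectors such that, almost surely,*

$$0<\liminf_n\hat h_{nj}/r_n\le\limsup_n\hat h_{nj}/r_n<\infty,\qquad j=1,\dots,d.$$

*Then for almost every $x$, $\hat f_{n,\hat h}(x)\to f(x)$ almost surely.*

Dutta and Saha (2017) also scale the box by the sample interquartile ranges $\eta_j^*$ of the coordinates, assuming that the marginal densities are positive near their quartiles.

**Corollary 2.** *The conclusion of Theorem 4 holds for every $\hat h\in\prod_j[c_{1j}\eta_j^*r_n,\ c_{2j}\eta_j^*r_n]$, where $0<c_{1j}<c_{2j}$, with no assumption at the quartiles.*

Indeed, by the ergodic theorem the $j$th empirical distribution function converges uniformly to a continuous $F_j$. The limit points of the two sample quartiles thus lie in the disjoint compact sets $\{F_j=1/4\}$ and $\{F_j=3/4\}$. So $\eta_j^*$ is eventually bounded away from $0$ and $\infty$.

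**Remark 2.** (i) No unbounded width allowed by Assumption 3 gives almost sure convergence for all strongly mixing processes. If $L_n\to\infty$, Theorem 3(i) applies with $a(k)=L_k^{-d}$.

(ii) Our results concern almost every point, whereas those of Dutta and Saha (2017) hold at every point. Without a mixing rate this restriction is unavoidable, as a Markov chain of the type used by Doukhan et al. (1994) shows. Fix $x_0$ and put $p(y)=\min(1,|y-x_0|^{d+5})$. From $y$, with probability $p(y)$ move to a fresh draw from the density proportional to $pf$, and otherwise stay at $y$. The chain has stationary density $f$. It is irreducible and aperiodic on $\mathbb R^d\setminus\{x_0\}$, hence strongly mixing. Take $K$ with compact support and $\hat h$ in (1.2) with $\delta=0$. Each draw falls within reach of the kernel at $x_0$ with probability $o(1/n)$, so $P(\hat f_{n,\hat h}(x_0)=0)\to1$.

## 3 Proofs

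### 3.1 Lemmas and their proofs

Lemmas 1 and 2 turn strong mixing into a variance inequality valid outside a small event. Lemma 3 iterates this inequality and suffices for Theorem 2. Lemma 4 is the main step: it sums the errors over all sample sizes while paying for the small event only once. Lemmas 5 and 6 transfer the bound to histograms and to the KDE, and Lemma 7 treats the bias.

Assumption 2 remains true if $\theta$ is increased. By Assumption 3 we may therefore suppose that

$$(2^{-L_n-1}r_n)^d\ge n^{-\theta}\quad\text{for all large }n.\tag{3.1}$$

In particular $L_n=O(\log n)$.

Bradley (1990) showed that strong mixing is equivalent to $\rho$-mixing except on small sets. Lemma 1 is a version of this principle in which the sets depend on finitely many observations. Grothendieck's inequality was used for related purposes by Dehling (1983) and Alon et al. (2010).

**Lemma 1.** *Let $k\ge1$ and $0<\kappa<1$. There are events $A_{s,t},B_{s,t}\in\mathcal F_s^t$, $s\le t$, compatible with the time shift and of probability at least $1-\kappa$, such that $A_{s-1,t}\subset A_{s,t}$, $B_{s,t+1}\subset B_{s,t}$, and the following holds. Let $F,G$ be square integrable with values in a separable Hilbert space. If $F$ is $\mathcal F_s^t$-measurable and vanishes off $A_{s,t}$, and $G$ is $\mathcal F_{t+k}^u$-measurable and vanishes off $B_{t+k,u}$, then*

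$$|E\langle F,G\rangle-\langle EF,EG\rangle|\le\frac{8\alpha(k)}\kappa\,(E\|F\|^2E\|G\|^2)^{1/2}.$$

*Proof.* The covariance is a bilinear form of norm at most $4\alpha(k)$ on the real spaces $L^\infty(\mathcal F_{-\infty}^0)\times L^\infty(\mathcal F_k^\infty)$. Grothendieck's theorem (Pisier (2012), Section 2) states that a bilinear form of norm one on two such spaces is bounded by $2\varphi(F^2)^{1/2}\psi(G^2)^{1/2}$, for some positive linear functionals $\varphi,\psi$ of norm one.

By Yosida and Hewitt (1952), $\varphi=E(U\,\cdot)+\varphi_0$, where $U\ge0$, $EU\le1$, $\varphi_0\ge0$, and $\varphi_0(1_{E_n})=0$ for some events with $P(E_n)\to1$. The same holds for $\psi$, with a density $V$. Multiplying $F$ and $G$ by these indicators and letting $n\to\infty$, we get for bounded real $F,G$

$$|\mathrm{Cov}(F,G)|\le8\alpha(k)\,\{E(UF^2)E(VG^2)\}^{1/2}.$$

Put

$$A_{s,0}=\Big\{\max_{s\le s'\le0}E(U\mid\mathcal F_{s'}^0)\le1/\kappa\Big\},\qquad B_{k,u}=\Big\{\max_{k\le u'\le u}E(V\mid\mathcal F_k^{u'})\le1/\kappa\Big\},$$

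and define the other events by shifting. Doob's inequality gives the bound on their probabilities. If $F$ is $\mathcal F_s^0$-measurable and vanishes off $A_{s,0}$, then $E(UF^2)\le EF^2/\kappa$, and similarly for $G$. This proves the bounded real case. The general case follows by truncation, summation over coordinates and the Cauchy–Schwarz inequality. □

Fix an even integer $b$ so large that

$$b\ge10^5\,\Gamma,\qquad\text{where }\Gamma=2^db^\theta,$$

and put $c=1/(2\log_2b)$. For an integer $i_0\ge1$ we use Lemma 1 with

$$k=2^{i_0},\qquad\kappa=32b\{\alpha(k)+1/k\}.\tag{3.2}$$

We always take $i_0$ so large that $\kappa\le(4b)^{-2}$. Constants $C$ never depend on $i_0$.

The *blocks of level $i$* are the sets $\{pb^i+1,\dots,(p+1)b^i\}$, $p\ge0$. A block $J$ of level $i+1$ consists of $b$ consecutive blocks $J_1,\dots,J_b$ of level $i$, and $\operatorname{av}_l$ denotes the average over them. We write $\nu_J$ for the empirical measure of $\{X_t:t\in J\}$ and $\nu_n$ for that of $X_1,\dots,X_n$.

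**Lemma 2.** *To each finite interval $J\subset\mathbb Z$ one can attach a function $w(J)\in[0,1]$ of $\{X_t:t\in J\}$, compatibly with the shift, with the following properties.*

*(i) $E(1-w(J))\le16b\kappa\le1/b$. For $N\ge1$, the probability that $w(J)<1/2$ for some interval $J\subset[-N\#J,\,N\#J]$ is at most $CN\kappa$.*

*(ii) For a block $J$, $w(J)\le\operatorname{av}_lw(J_l)$.*

*(iii) Suppose that $\#J_l\ge2k$. If $W_l$ is a Hilbert space valued function of $\{X_t:t\in J_l\}$ with $EW_l=0$ and $E\|W_l\|^2\le\sigma^2$, then*

$$E\big[1\{w(J)>0\}\,\|\operatorname{av}_lW_l\|^2\big]\le8\sigma^2/b.$$

*Proof.* Call $t\in J=\{s,\dots,u\}$ *defective for $J$* if $A_{s,t}\cap B_{t,u}$ fails. Let $\phi(J)$ be the fraction of defective positions, and put $w(J)=(1-8b\phi(J))_+$.

A position defective for $J_l$ is defective for $J$. Hence $\phi(J)\ge\operatorname{av}_l\phi(J_l)$, and (ii) follows by convexity.

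Let $Z_t$ be the indicator that $t$ is defective for some interval. Then $\{Z_t\}$ is stationary and $EZ_t\le2\kappa$, which gives the first part of (i). If $w(J)<1/2$ and $J\subset[-N\#J,N\#J]$, the average of $Z_t$ over the latter interval exceeds $1/(48bN)$. The maximal ergodic theorem gives the second part.

For (iii), consider first the odd indices, and let $\ell=\#J_l$. For each even $l<b$ choose $t_l$ among the first $\ell-k$ positions of $J_l$. Define $S_1=W_1$ and

$$S_{l+1}=S_{l-1}1(A_{s,t_l})+W_{l+1}1(B_{t_l+k,\,\max J_{l+1}}).$$

The variable $S_{l-1}$ depends only on the observations in $J_1\cup\dots\cup J_{l-1}$, and $E\|S_{l-1}\|^2\le b^2\sigma^2$. Since $EW_{l+1}=0$, the mean of the second summand has norm at most $\sqrt\kappa\,\sigma$. Lemma 1 gives

$$E\|S_{l+1}\|^2\le E\|S_{l-1}\|^2+\sigma^2+2\Big(\frac{8\alpha(k)}\kappa+\sqrt\kappa\Big)b\sigma^2\le E\|S_{l-1}\|^2+2\sigma^2.$$

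Therefore $E\|S_{b-1}\|^2\le b\sigma^2$.

If $w(J)>0$, there are fewer than $\ell/8$ defective positions. The proportion of choices $(t_l)$ for which some $t_l$ or $t_l+k$ is defective is then at most $2(\ell/8)/(\ell-k)\le1/2$. For all other choices $S_{b-1}=\sum_{l\text{ odd}}W_l$. Averaging over the choices, we get

$$E\Big[1\{w(J)>0\}\Big\|\sum_{l\text{ odd}}W_l\Big\|^2\Big]\le2b\sigma^2.$$

The even indices satisfy the same bound, and (iii) follows. □

In Lemmas 3–5, $\mathcal Q_i$, $i\ge i_0$, are successively finer partitions of $\mathbb R^d$, and all cells of $\mathcal Q_i$ have volume $v_i$. For a number $M>0$ we put $u_i=Mv_i$ and assume that

$$u_{i_0}\ge\Gamma^{-i_0},\qquad u_{i+1}\ge u_i/\Gamma.\tag{3.3}$$

The constants in these lemmas do not depend on $M$ or on the partitions. Let $\mathcal Q_i^*=\{Q\in\mathcal Q_i:\mu(Q)\le u_i\}$. On finite signed measures define the Hilbert seminorms

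$$\|\sigma\|_i^2=\sum_{j\ge i}(2\Gamma)^{i-j}\sum_{Q\in\mathcal Q_j^*}\frac{\sigma(Q)^2}{u_j}.$$

They are monotone on positive measures. With $\delta_y$ the point mass at $y$, the definition and (3.3) give

$$\|\sigma\|_{i+1}^2\le2\Gamma\|\sigma\|_i^2,\qquad\|\mu\|_i^2\le2,\qquad\|\delta_y\|_i^2\le2/u_i\le2\Gamma^i.\tag{3.4}$$

**Lemma 3.** *For the blocks $J$ of level $i\ge i_0$ there are random measures $0\le T_J\le\nu_J$, with mean $\mu_i$ depending only on $i$, such that*

$$E\|T_J-\mu_i\|_i^2\le C\kappa,\qquad\operatorname{Var}T_J(Q)\le C\kappa u_i^2\quad(Q\in\mathcal Q_i^*).$$

*Moreover, there is one measure $\mu'$ with $\mu'(\mathbb R^d)\le C\kappa$ such that $0\le\mu-\mu_i\le\mu'$ for all $i$.*

*Proof.* Let $i_1\le i_0$ be the least integer with $b^{i_1}\ge2k$. Put $T_J=\nu_J$ at level $i_1$, and $T_J=1\{w(J)>0\}\operatorname{av}_lT_{J_l}$ at higher levels. The measures $\mu-\mu_i$ increase to a limit $\mu'$. An observation $X_t$ is dropped only if $w$ vanishes on some block containing $t$. By Lemma 2(i), $\mu'(\mathbb R^d)\le C\kappa$.

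Fix $i\ge i_0$, and let $\|\sigma\|$ be either $\|\sigma\|_i$ or $|\sigma(Q)|/u_i$ with $Q\in\mathcal Q_i^*$. In both cases $\|\mu\|^2\le2$ and $E\|\delta_{X_0}\|^2\le2\Gamma^i$. Let $V_j=E\|T_J-\mu_j\|^2$ for $J$ of level $j$, so that $V_{i_1}\le2\Gamma^i$. For $J$ of level $j+1$,

$$T_J-\mu_j=1\{w(J)>0\}\operatorname{av}_l(T_{J_l}-\mu_j)-1\{w(J)=0\}\mu_j.$$

The mean minimizes the expected squared distance, so Lemma 2 gives $V_{j+1}\le(8/b)V_j+32b\kappa$. Hence

$$V_i\le2b^{i_1}(8\Gamma/b)^i+64b\kappa\le4bk\,4^{-i_0}+64b\kappa\le C\kappa.\qquad\square$$

These bounds are small but not summable in $i$. To sum over $i$ we split $\nu_J$ into a part charged by its mass and a part charged quadratically, in the spirit of Kolmogorov's truncation and the Calderón–Zygmund decomposition. We then follow the total charge with a convex function, as in the Bellman function method.

**Lemma 4.** *There are nonrandom measures $\chi_i$, $i\ge i_0$, with the following property. For $0<\epsilon\le1/3$ and a block $J$ of level $i$, let $\mathcal N(J)$ be the number of $Q\in\mathcal Q_i^*$ with $|\nu_J(Q)-\chi_i(Q)|>\epsilon u_i$. If $J^{(i)}$ is any block of level $i$, then*

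$$\sum_{i\ge i_0}u_i\,E\big[w(J^{(i)})^2\,\mathcal N(J^{(i)})\big]\le C\kappa/\epsilon^2.$$

*Proof.* **Step 1: the splitting.** Start with $\chi_{i_0}=\mu_{i_0}$. Given $\chi_i$, define for $J$ of level $i$

$$\Psi(J)=\min_{0\le\pi\le\nu_J}\big\{(\nu_J-\pi)(\mathbb R^d)+\|\pi-\chi_i\|_i^2\big\}.$$

This is a convex problem in the coefficients $p_t\in[0,1]$ of $\pi=(\#J)^{-1}\sum_{t\in J}p_t\delta_{X_t}$. Let $\pi_J$ be the minimizer whose coefficient vector has least Euclidean norm. It is a measurable function of the observations in $J$. Put

$$e(J)=\|\pi_J-\chi_i\|_i^2,\qquad\chi_{i+1}=E\big[w(J)\pi_J+(1-w(J))\chi_i\big].$$

Since $0\le\chi_{i+1}\le\mu+\chi_i/b$, we have $\chi_i\le2\mu$ for all $i$. The choice $\pi=0$ and (3.4) give $0\le e(J)\le\Psi(J)\le9$. The choice $\pi=T_J$ and Lemma 3 give

$$E\Psi(J^{(i_0)})\le C\kappa.\tag{3.5}$$

**Step 2: $e(J)$ controls $\mathcal N(J)$.** Because the partitions are nested, $e(J)=\sum_{Q\in\mathcal Q_i}e_Q$, where $e_Q$ is the squared seminorm of the restriction of $\pi_J-\chi_i$ to $Q$.

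Let $Q$ be counted in $\mathcal N(J)$. If $\pi_J=\nu_J$ on $Q$, then $e_Q\ge\epsilon^2u_i$. Otherwise $\pi_J+t\delta_y\le\nu_J$ for some $y\in Q$ and all small $t>0$. Minimality and (3.4) then give

$$1\le2\langle\pi_J-\chi_i,\delta_y\rangle_i\le2(2e_Q/u_i)^{1/2},$$

so $e_Q\ge u_i/8\ge\epsilon^2u_i$. Hence $u_i\mathcal N(J)\le e(J)/\epsilon^2$. It remains to prove that

$$\sum_{i\ge i_0}D_i\le C\kappa,\qquad\text{where }D_i=E\big[w(J^{(i)})^2e(J^{(i)})\big].\tag{3.6}$$

**Step 3: merging blocks.** Let $J$ have level $i+1$. Write $w=w(J)$, and let $w_l,\pi_l,e_l,\Psi_l$ refer to $J_l$. Put $\gamma_i=Ew(J^{(i)})^2$. Lemma 2(ii) implies $\operatorname{av}_l(w_l-w)^2\le\operatorname{av}_lw_l^2-w^2$, so

$$E\operatorname{av}_l(w_l-w)^2\le\gamma_i-\gamma_{i+1}.\tag{3.7}$$

Put $y=\operatorname{av}_l(\Psi_l-e_l)$ and $q=\|\operatorname{av}_l\pi_l-\chi_{i+1}\|_{i+1}^2$. The choice $\pi=\operatorname{av}_l\pi_l$ shows that $\Psi(J)\le y+q$.

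Let $\xi=\chi_{i+1}-\chi_i=E[w_l(\pi_l-\chi_i)]$ and $W_l=w_l(\pi_l-\chi_i)-\xi$. Both $\|\xi\|_i^2$ and $E\|W_l\|_i^2$ are at most $D_i$, and

$$w\,(\operatorname{av}_l\pi_l-\chi_{i+1})=\operatorname{av}_lW_l+\operatorname{av}_l(w-w_l)(\pi_l-\chi_i)+(1-w)\xi.$$

The left side vanishes unless $w>0$. We bound the three terms on the right by Lemma 2(iii), (3.7) and Lemma 2(i) respectively. With (3.4) this yields

$$E[w^2q]\le6\Gamma\Big\{\frac{8D_i}b+9(\gamma_i-\gamma_{i+1})+\frac{D_i}b\Big\}\le\frac{D_i}{400}+54\Gamma(\gamma_i-\gamma_{i+1}).\tag{3.8}$$

**Step 4: telescoping.** The function $F(w,\psi)=w^2/(10-\psi)$ is jointly convex on $[0,1]\times[0,9]$ and nondecreasing in each variable. Also $w^2/100\le\partial F/\partial\psi\le w^2$. By Jensen's inequality and Lemma 2(ii),

$$\operatorname{av}_lF(w_l,\Psi_l)\ge F(w,\,y+\operatorname{av}_le_l)\ge F(w,y)+\frac{w^2\operatorname{av}_le_l}{100}.$$

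On the other hand $F(w,\Psi(J))\le F(w,y)+w^2q$. Moreover $w^2e_l\ge\frac12w_l^2e_l-9(w_l-w)^2$.

Let $\Phi_i=EF(w(J^{(i)}),\Psi(J^{(i)}))$. Taking expectations and using (3.7) and (3.8), we obtain

$$D_i/400\le\Phi_i-\Phi_{i+1}+55\Gamma(\gamma_i-\gamma_{i+1}).$$

Since $w^2/10\le F(w,\psi)\le(1+\psi)/10$, we have $\Phi_i\ge\gamma_i/10$, and (3.5) gives $\Phi_{i_0}\le1/10+C\kappa$. Finally $1-32b\kappa\le\gamma_i\le1$ by Lemma 2(i). Summation over $i$ proves (3.6). □

**Lemma 5.** *Let $N\ge1$ be an integer. Call $Q\in\mathcal Q_i^*$, $i\ge i_0$, bad if $|\nu_J(Q)-\mu(Q)|>u_i/N$ for one of the first $Nb$ blocks $J$ of level $i$. Let $U$ be the union of all bad cells. For all large $i_0$ there is an event $G$ such that*

$$P(G^c)\le C_N\kappa,\qquad E[1_G\operatorname{vol}(U)]\le C_N\kappa/M.$$

*Neither $G$ nor the threshold for $i_0$ depends on $M$ or on the partitions.*

*Proof.* Let $G$ be the event that $w\ge1/2$ on the first $Nb$ blocks of every level. Lemma 2(i) bounds $P(G^c)$. Use Lemma 4 with $\epsilon=1/(8N)$. A bad cell of level $i$ is of at least one of three kinds:

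(a) $\mu'(Q)>\epsilon u_i$;

(b) $\mu'(Q)\le\epsilon u_i$ and $|\chi_i(Q)-\mu(Q)|>7\epsilon u_i$;

(c) $Q$ is counted in $\mathcal N(J)$ for one of the first $Nb$ blocks $J$ of level $i$.

The maximal cells of kind (a) are disjoint, so their union has volume at most $\mu'(\mathbb R^d)/(\epsilon M)$.

For $Q\in\mathcal Q_i^*$ of kind (b) and $J=J^{(i)}$, Lemma 3 gives

$$E|\nu_J(Q)-\mu(Q)|\le2\mu'(Q)+(C\kappa)^{1/2}u_i\le3\epsilon u_i$$

when $i_0$ is large. With probability at least $1/2-2/b\ge1/4$ we therefore have both $|\nu_J(Q)-\mu(Q)|\le6\epsilon u_i$ and $w(J)\ge1/2$. In that case $Q$ is counted in $\mathcal N(J)$. So there are at most $16E[w(J)^2\mathcal N(J)]$ cells of kind (b) at level $i$.

The expected number of cells of kind (c) at level $i$, on the event $G$, is at most $4Nb\,E[w(J)^2\mathcal N(J)]$. Multiply these two counts by $v_i=u_i/M$, sum over $i$, and apply Lemma 4. □

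Two elementary inequalities connect blocks and cells with the KDE. If $Nb^i\le n<Nb^{i+1}$, splitting $\{1,\dots,n\}$ into full blocks and a remainder gives

$$|\nu_n(Q)-\mu(Q)|\le2\max_J|\nu_J(Q)-\mu(Q)|+\mu(Q)/N,\tag{3.9}$$

where $J$ runs over the first $Nb$ blocks of level $i$. Next, if $g\ge0$ has oscillation $\operatorname{osc}_Qg$ on $Q$, then

$$\Big|\int_Qg\,d(\nu_n-\mu)\Big|\le|\nu_n(Q)-\mu(Q)|\sup_Qg+\mu(Q)\operatorname{osc}_Qg.\tag{3.10}$$

For $\lambda\in(0,\infty)^d$ put $H_n(\lambda)=\prod_j[\lambda_jr_n,2\lambda_jr_n]$. Let $S(\lambda,M)$ be the set of $x\in S$ such that $\mu(B)\le M\operatorname{vol}(B)$ for every box $B$ centred at $x$ with sides proportional to $\lambda$. Write $\alpha^*(k)=\max\{\alpha(k),1/k\}$.

**Lemma 6.** *Let Assumptions 1 and 2 hold, and fix $\epsilon>0$ and $M\ge1$. There are $C$ and $m_0$, not depending on $\lambda$, such that whenever $m\ge m_0$ and $r_m^d\prod_j\lambda_j\ge m^{-\theta}$,*

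$$\int_{S(\lambda,M)}P\Big(\sup_{n\ge m}\ \sup_{h\in H_n(\lambda)}|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|>\epsilon\Big)dx\le C\alpha^*(\lceil m^c\rceil).$$

*Proof.* Positive integers $R,l_0,N$ will be chosen in this order, independently of $m$ and $\lambda$. Define $i_0$ by $Nb^{i_0}\le m<Nb^{i_0+1}$. For large $m$ we have $2^{i_0}\ge m^c$, so $\kappa\le C\alpha^*(\lceil m^c\rceil)$.

Let $\rho_i$ be the largest power of $2$ not exceeding $r_{Nb^i}$. Put $v_i=\rho_i^d\prod_j\lambda_j$ and $|z|_i=\max_j|z_j|/(\lambda_j\rho_i)$. Grid $l$ at level $i$ is the lattice partition into half-open boxes with sides $2^l\lambda_j\rho_i$. We use $l=-l_0$ and all $l\ge0$, with $M$ in Lemma 5 replaced by

$$M_{-l_0}=(2R+2)^d2^{l_0d}M,\qquad M_l=4^d2^{l\eta/2}M\quad(l\ge0).$$

By Assumption 2, the partitions of each grid are nested in $i$, and $v_{i+1}\ge v_i/\Gamma$. Also

$$v_{i_0}\ge2^{-d}m^{-\theta}\ge2^{-d}(Nb)^{-\theta}2^{di_0}\Gamma^{-i_0}.$$

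Hence (3.3) holds for all these grids once $m$ is large.

Dilate every bad cell about its centre by the factor $2^{l_0+2}R$, and let $U^*$ be the union of the dilates over all grids. Within one grid it suffices to dilate the maximal bad cells, which are disjoint. Since $\sum_l1/M_l<\infty$, Lemma 5 gives $E[1_G\operatorname{vol}(U^*)]\le C\kappa$. Also $P(G^c)\operatorname{vol}(S)\le C\kappa$. It is thus enough to show that the supremum in the lemma is at most $\epsilon$ for $x\in S(\lambda,M)\setminus U^*$.

Let $Nb^i\le n<Nb^{i+1}$ with $i\ge i_0$, let $h\in H_n(\lambda)$, and put $g=K_h(x-\cdot)$. Then $1/b\le h_j/(\lambda_j\rho_i)\le4$, so

$$g(z)\le C_1v_i^{-1}(1+|z-x|_i)^{-d-\eta},$$

where $C_1$ depends only on $K,d,b$.

For $l\ge0$, the set $\{|z-x|_i\le2^l\}$ meets at most $3^d$ cells of grid $l$. They lie in $\{|z-x|_i\le2^{l+1}\}$, so they belong to $\mathcal Q_i^*$. None is bad, because $x\notin U^*$. By (3.9), each has $(\nu_n+\mu)$-mass at most $5M_l2^{ld}v_i$. Summing over dyadic shells, we get

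$$\int_{|z-x|_i>R}g\,d(\nu_n+\mu)\le C_2MR^{-\eta/2},$$

where $C_2$ depends only on $K,d,b$. Choose $R$ to make this at most $\epsilon/3$.

The cells of grid $-l_0$ that meet $\{|z-x|_i\le R\}$ lie in $\{|z-x|_i\le R+1\}$. There are at most $(2R+2)^d2^{l_0d}$ of them. Their total $\mu$-mass is at most $(2R+2)^dMv_i$, which is the number $u_i$ for this grid. So they belong to $\mathcal Q_i^*$, and again none is bad. By (3.9) and (3.10), their contribution to $|\int g\,d(\nu_n-\mu)|$ is at most

$$(2R+2)^dM\Big\{b^d\omega(b2^{-l_0})+\frac{3C_1(2R+2)^d2^{l_0d}}N\Big\},$$

where $\omega$ is the modulus of continuity of $K$. Choose $l_0$ and then $N$ to make this at most $2\epsilon/3$. □

**Lemma 7.** *Let Assumptions 1–3 hold. If $f$ is bounded or $L_n$ is bounded, then $\sup_{h\in I_n}|K_h*f(x)-f(x)|\to0$ for almost every $x$.*

*Proof.* Let $f$ be bounded. The theorem of Jessen et al. (1935) states that, for almost every $x$, the mean of $|f-f(x)|$ over an axis-parallel box containing $x$ tends to zero with the diameter of the box. Apply it to $x+\prod_j[-Rh_j,Rh_j]$. The rest of the convolution contributes at most $\|f\|\int_{|z|>R}K$, which is small for large $R$.

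If $L_n$ is bounded, the supremum is at most

$$C\int r_n^{-d}(1+|z|/r_n)^{-d-\eta}|f(x-z)-f(x)|\,dz.$$

This tends to zero at every Lebesgue point of $f$ (Stein (1970), Chapter III, Section 2). □

### 3.2 Proof of Theorems

For a sequence $1\ge a(k)\downarrow0$, let $\tau$ be a positive integer valued random variable with $P(\tau>k)=a(k)$. Then

$$\mathcal R_a(k):=E[L_\tau^d;\ \tau>k]=L_k^da(k)+\sum_{l\ge k}a(l)(L_{l+1}^d-L_l^d).\tag{3.11}$$

The series converges if and only if $EL_\tau^d<\infty$, and in that case $\mathcal R_a(k)\to0$.

**Proof of Theorem 1.** Take $M=\max(1,\|f\|)$, so that $S(\lambda,M)=S$ for every $\lambda$. For $s\in\mathbb Z^d$ write $2^s=(2^{s_1},\dots,2^{s_d})$. The box $I_n$ is covered by the sets $H_n(2^s)$ with $|s|\le L_n+1$.

Let $m_s$ be the least $n\ge m$ with $|s|\le L_n+1$, discarding those $s$ for which there is none. By (3.1), Lemma 6 applies to $\lambda=2^s$ and $m_s$. With $\tau$ associated with $a=\alpha^*$, the left side of (2.2) is therefore at most

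$$C\sum_s\alpha^*(\lceil m_s^c\rceil)=C\,E\,\#\{s:\lceil m_s^c\rceil<\tau\}.$$

If $\lceil m_s^c\rceil<\tau$, then $\tau>k=\lceil m^c\rceil$. Also $|s|\le L_{m_s}+1\le CL_\tau$, by repeated use of $L_{n^2}=O(L_n)$. So the bound is at most $C\mathcal R_{\alpha^*}(k)$.

Now $\alpha^*(l)\le\alpha(l)+1/l$. Since $L_n=O(\log n)$, the term $1/l$ contributes $O(k^{-1/2})$ to (3.11). This proves (2.2).

Under (2.1) the right side of (2.2) tends to zero. Hence $P(\limsup_n\Delta_n^0(x)>\epsilon)=0$ for almost every $x\in S$. Since $\epsilon$ and $S$ are arbitrary, Lemma 7 completes the proof. □

**Proof of Theorem 2.** Fix $\zeta\in(0,1)$ and an integer $N$, and define $i_0$ by $Nb^{i_0}\le n<Nb^{i_0+1}$. Let every $\mathcal Q_i$ be the same partition into cubes of side $\zeta2^{-L_n}r_n$ and volume $v$. Take $M=\|f\|$ and $u=Mv$. All cells belong to $\mathcal Q_i^*$, and (3.3) follows from (3.1) for large $n$.

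For a block $J$ of level $i_0$, write

$$\nu_J-\mu=(T_J-\mu_{i_0})+(\nu_J-T_J)-(\mu-\mu_{i_0}).$$

Lemma 3 and the inequality $(|t|-u/N)_+\le Nt^2/u$ give

$$E\sum_Q\big(|\nu_J(Q)-\mu(Q)|-u/N\big)_+\le C_N\kappa.$$

By (3.9) there is thus a random function $Y\ge0$, constant on cells, such that

$$|\nu_n(Q)-\mu(Q)|\le\frac{3u}N+\int_QY\quad\text{for all }Q,\qquad E\int Y\le C_N\alpha^*(\lceil n^c\rceil).$$

Let $\bar K(z)=(1+|z|)^{-d-\eta}$. For $h\in I_n$ we have $\sup_QK_h(x-\cdot)\le C_3\inf_Q\bar K_h(x-\cdot)$, where $C_3$ depends only on $K$ and $d$. Summing (3.10) over the cells gives

$$|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|\le\frac{3C_3M}N\int\bar K+M\int\operatorname{osc}_{\{|z'-z|\le\zeta\}}K\,dz+C_3\,\bar K_h*Y(x).$$

The second term tends to zero with $\zeta$, by dominated convergence. Fix $N$ and $\zeta$ so that the first two terms total at most $\epsilon/2$.

Each $h\in I_n$ is, coordinate by coordinate, within a factor $2$ of a multiple of one of $O(L_n^{d-1})$ vectors $\lambda=(2^{s_1},\dots,2^{s_{d-1}},1)$. For each such $\lambda$, the Hardy–Littlewood inequality gives

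$$\operatorname{vol}\Big\{\sup_{t>0}\bar K_{t\lambda}*Y>y\Big\}\le\frac Cy\int Y.$$

A linear change of variables shows that $C$ does not depend on $\lambda$. Hence $\operatorname{vol}\{\Delta_n^0>\epsilon\}\le CL_n^{d-1}\int Y$, and taking expectations proves (2.3).

The last assertion follows from $L_n=O(L_{\lceil n^c\rceil})$, $L_n=O(\log n)$ and Lemma 7. □

**Proof of Theorem 3.** In both parts $L_n\to\infty$. Put $\ell_q=L_{2^q}$, and note that $\ell_{q+1}=O(\ell_q)$. We first choose $\beta_q\ge0$, $q\ge0$, such that

$$\sum_{q'\ge q}\beta_{q'}\le a(2^q)/3.\tag{3.12}$$

In (i), take $\beta_q=\{a(2^q)-a(2^{q+1})\}/3$. By (3.11), $\sum_q\beta_q\ell_q^d=\infty$.

In (ii), choose $q_1<q_2<\cdots$ with $\inf_r\ell_{q_r}^{d-1}a(2^{q_r})>0$ and $a(2^{q_{r+1}})\le a(2^{q_r})/2$. Take $\beta_{q_r}=a(2^{q_r})/6$, and $\beta_q=0$ for all other $q$.

*The process.* Consider a Poisson process of triples $(q,u,\xi)$, with $u\in\mathbb Z$ and $\xi\in\mathbb R^d$, whose intensity at $(q,u)$ is $\beta_q2^{-q}\mu(d\xi)$. We view a triple as a *run* of type $q$ and label $\xi$, occupying the times $u+1,\dots,u+2^q$. Each time is covered by finitely many runs. If $t$ is covered by a unique longest run, let $X_t$ be its label. Otherwise let $X_t$ be an independent draw from $\mu$. This process is stationary with marginal law $\mu$.

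By (3.12), the probability that some run covers both $0$ and $k$ is at most $a(k)/3$. Deleting all such runs makes $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$ independent. It changes each of $P(A)$, $P(B)$ and $P(A\cap B)$ by at most $a(k)/3$. Hence $\alpha(k)\le a(k)$.

Call a run *hidden* if it meets another run that is at least as long. If a run is not hidden, $X_t$ equals its label throughout the run. The expected number of other runs that hide a given run of type $q$ is at most

$$\sum_{q'\ge q}\beta_{q'}2^{-q'}(2^q+2^{q'})\le a(2^q).\tag{3.13}$$

*The bandwidths.* For large $p$ put $e_p=\lfloor\log_2r_{2^p}\rfloor$ and

$$\mathcal H_p=\{(2^{e_p+s_1},\dots,2^{e_p+s_d}):s\in\mathbb Z^d,\ |s|\le\ell_p-2\}.$$

For $2^{p+1}\le n<2^{p+2}$, Assumption 2 gives $2^{e_p-2}\le r_n\le2^{e_p+1}$, so $\mathcal H_p\subset I_n$. Since $\#\mathcal H_p=O(p^d)$, we can let $h_n$ take every value in $\mathcal H_p$ as $n$ runs through this range.

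The integers $g(p)=p+de_p$ tend to infinity, and $g(p+1)\le g(p)+1$ for large $p$. So every large integer $z$ equals $g(p(z))$ for some $p(z)$, and $p(z)\ge z+1$ because $e_p<0$.

Fix an integer $t\ge1$. For large $q$, call $(p,h)$ a *$q$-pair* if $p=p(z)$ for some $q\le z\le q+\ell_q/4$, $h\in\mathcal H_p$, and

$$2^p\prod_jh_j=2^{q-t}.\tag{3.14}$$

For each such $z$, choose $s_1,\dots,s_{d-1}$ freely with $|s_j|\le\ell_q/(4d)$, and solve (3.14) for $s_d$. Then $|s_d|\le t+\ell_q/2\le\ell_p-2$. Hence there are at least $c_1\ell_q^{d-1}$ $q$-pairs for each $z$, and at least $c_1\ell_q^d/4$ in all, where $c_1>0$.

*Runs that affect the estimator at $x$.* Choose a box $B$, away from the coordinate hyperplanes, on which $K\ge c_2>0$. Take it so small that the sets $hB=\{(h_1z_1,\dots,h_dz_d):z\in B\}$ are disjoint for distinct vectors $h$ of powers of $2$. Apply the theorem of Jessen et al. (1935) to $\min(f,1)$. For $\mu$-almost every $x$ it gives $c_x>0$ with $\mu(x-hB)\ge c_x\prod_jh_j$ for all small $h$. Fix such an $x$.

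Call a run of type $q$ *effective* if, for some $q$-pair $(p,h)$, it lies in $(2^p,2^{p+1}]$ and its label lies in $x-hB$. If it is not hidden, then by (3.14)

$$\hat f_{n,h}(x)\ge\frac{c_22^q}{2^{p+2}\prod_jh_j}=c_22^{t-2}\qquad\text{for }2^{p+1}\le n<2^{p+2}.\tag{3.15}$$

Different $q$-pairs give disjoint sets of runs. The expected number of runs for each pair is at least

$$\beta_q2^{-q}\cdot2^{p-1}\cdot c_x\prod_jh_j=c_x2^{-t-1}\beta_q.$$

*Proof of (i).* Let $Z$ be the number of effective runs with types in $[q',q'']$, and let $Z'$ be the number of these that are hidden. Then $Z$ is Poisson with a finite mean $\Lambda$. Since $\sum_q\beta_q\ell_q^d=\infty$, $\Lambda\to\infty$ as $q''\to\infty$. By the Mecke formula and (3.13), $EZ'\le a(2^{q'})\Lambda$. Therefore

$$P(Z=Z')\le P(Z\le\Lambda/2)+P(Z'\ge\Lambda/2)\le4/\Lambda+2a(2^{q'}).$$

Let $q''\to\infty$ and then $q'\to\infty$. It follows that, almost surely, there are effective runs of arbitrarily large type that are not hidden. By (3.15) and the choice of $h_n$, $\limsup_n\hat f_{n,h_n}(x)\ge c_22^{t-2}$ almost surely. Since $t$ is arbitrary, (i) follows.

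*Proof of (ii).* Put $n_r=2^{p(q_r)+1}$. Now let $Z$ and $Z'$ count only the effective runs of type $q_r$ with $p=p(q_r)$. Then $\Lambda\ge c_1c_x2^{-t-1}\beta_{q_r}\ell_{q_r}^{d-1}$ is bounded away from zero. By the Paley–Zygmund inequality,

$$P(Z>Z')\ge P(Z\ge\Lambda/2)-P(Z'\ge\Lambda/2)\ge\frac\Lambda{4(1+\Lambda)}-2a(2^{q_r}).$$

The right side has a positive lower limit. Choose $t$ with $c_22^{t-2}>T+f(x)$ and use (3.15). □

**Proof of Theorem 4.** Almost surely there is an integer $L$ such that $\hat h_n\in[2^{-L}r_n,2^Lr_n]^d$ for all large $n$. So it suffices to show, for each constant width $L_n=L$, that $\Delta_n(x)\to0$ almost surely for almost every $x$. In this case Assumption 3 follows from Assumption 2, and $I_n$ is covered by the sets $H_n(2^s)$ for a fixed finite set of $s$.

For each such $s$, let $m\to\infty$ in Lemma 6, and then let $\epsilon\downarrow0$. We find that

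$$\sup_{h\in H_n(2^s)}|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|\to0$$

almost surely, for almost every $x\in S(2^s,M)$. By the Hardy–Littlewood inequality, these sets exhaust $S$ up to a null set as $M\to\infty$. Since $S$ is arbitrary, Lemma 7 completes the proof. □

## References

[1] Alon, N., Coja-Oghlan, A., Hàn, H., Kang, M., Rödl, V. and Schacht, M. (2010). Quasi-randomness and algorithmic regularity for graphs with general degree distributions. *SIAM Journal on Computing*, 39, 2336–2362.

[2] Bradley, R. C. (1990). On $\rho$-mixing except on small sets. *Pacific Journal of Mathematics*, 146, 217–226.

[3] Dehling, H. (1983). Limit theorems for sums of weakly dependent Banach space valued random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 63, 393–432.

[4] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 30, 63–82.

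[5] Dutta, S. and Goswami, A. (2013). Pointwise and uniform convergence of kernel density estimators using random bandwidths. *Statistics and Probability Letters*, 83, 2711–2720.

[6] Dutta, S. and Saha, K. (2017). Pointwise and uniform convergence of multivariate kernel density estimators using random bandwidths. *Communications in Statistics – Theory and Methods*. Results are numbered as in the accepted manuscript.

[7] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *The Annals of Statistics*, 33, 1380–1403.

[8] Györfi, L. and Lugosi, G. (1992). Kernel density estimation from ergodic sample is not universally consistent. *Computational Statistics and Data Analysis*, 14, 437–442.

[9] Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24, 726–748.

[10] Irle, A. (1997). On consistency in nonparametric estimation under mixing conditions. *Journal of Multivariate Analysis*, 60, 123–147.

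[11] Jessen, B., Marcinkiewicz, J. and Zygmund, A. (1935). Note on the differentiability of multiple integrals. *Fundamenta Mathematicae*, 25, 217–234.

[12] Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 237–323.

[13] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton: Princeton University Press.

[14] Walk, H. (2010). Strong consistency of kernel estimates of regression function under dependence. *Statistics and Probability Letters*, 80, 1147–1156.

[15] Yosida, K. and Hewitt, E. (1952). Finitely additive measures. *Transactions of the American Mathematical Society*, 72, 46–66.

[16] Zhao, Y. and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.
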